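# The Cost of Conditioning a Partially Ordered Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Friedman and Halpern's model of belief change, an agent starts with a plausibility measure on runs and conditions it on what she observes. Their complexity bounds concern the language without time, and are the same whether or not plausibility is totally ordered. We show that this does not carry over to conditioning. We consider one agent with perfect recall in a synchronous system, with a single qualitative prior and at most $b$ possible observations at each step, where $b$ is fixed. For $b\ge2$, satisfiability is NEXPTIME-complete in their language with "next", and 3EXPTIME-complete once "until" is added. If the prior is a ranking, the two problems are in PSPACE and 2EXPTIME. For $b=1$, the problem with "until" is 2EXPSPACE-complete, and is in EXPSPACE for rankings. Thus, with "until", partially ordered priors are provably harder than ranked ones. The lower bounds need only finitely many runs and a preference ordering on them.

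## 1 Introduction

A technician testing a circuit may think one fault more plausible than another and have no view on how either compares with a third. We can model her by a partial order, or we can insist on a *ranking*, in which any two events are comparable. Both choices are standard. In the analysis of [FH99], belief revision conditions a ranked prior, while belief update conditions a partially ordered one. We ask what the choice costs when we reason about how beliefs change.

In a static setting it costs nothing. Preferential and ranked models give the same entailment relation on defaults, and this relation is co-NP-complete [LM92]. The complexity of the standard conditional logics does not depend on whether the order is total [FH94]. Friedman and Halpern [FH97, Section 2.8] extend this to knowledge and plausibility. In particular, for one agent who knows her plausibility measure and confines it to the worlds she considers possible, satisfiability is NP-complete with or without their condition RANK. They also argue that much of the case for partial orders disappears if the agent can be uncertain among several rankings [FH97, Section 2.6]. They then add time, and propose conditioning a prior on runs as a model of minimal change, but give no complexity bounds for the resulting logic.

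We determine this complexity when there is one agent, she has one prior, and she can make at most $b$ different observations at each step. The circuit diagnosis systems of [FH97, Section 3.2] are of this kind. The bounds for satisfiability are as follows.

| Temporal operators | Observations | Qualitative prior | Ranked prior |
|---|---|---|---|
| next | $b\ge2$ | NEXPTIME-complete | in PSPACE |
| next, until | $b=1$ | 2EXPSPACE-complete | in EXPSPACE |
| next, until | $b\ge2$ | 3EXPTIME-complete | in 2EXPTIME |

The gaps in the last two rows hold without any complexity-theoretic assumption. In those rows, the ranked upper bounds also hold if we keep partial orders and drop the prior. So the extra exponential comes from combining partial orders with conditioning. We also show that, for $b\ge2$, a short formula can force the prior to be one that cannot be assembled from fewer than exponentially many rankings.

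The closest earlier work is that of Halpern and Vardi [HV89] on knowledge and time without plausibility; see also [HMV04, Table 1]. For one agent with perfect recall and no bound on observations, their logic is 2EXPTIME-complete. It is EXPSPACE-complete if the agent does not learn. Our counters follow their technique, which builds on that of Ladner and Reif [LR86]. The new ingredient is a way of storing a table in the prior, and reading it with a negated conditional, so that the table is exponentially larger than the set of keys used to address it. Temporal logics with typicality have been studied by Alviano, Giordano, and Theseider Dupré [AGT23], whose logic has a polynomial encoding into the underlying temporal description logic. We know of no earlier exponential separation between the ranked and partially ordered versions of a propositional conditional logic.

Section 2 reviews the framework. Section 3 gives the lower bounds and Section 4 the upper bounds. We discuss the scope of the results in Section 5. The longer proofs are in Appendix A.

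## 2 Knowledge, Plausibility, and Time

### 2.1 Systems with a Prior

We recall the definitions of [FH97], specialized to one agent. A *plausibility measure* on $W$ maps subsets of $W$ to a partially ordered set with least element $\bot=\mathrm{Pl}(\emptyset)$, and satisfies A1 below. It is *qualitative* if it also satisfies A2 and A3.

- **A1.** If $A\subseteq B$, then $\mathrm{Pl}(A)\le \mathrm{Pl}(B)$.
- **A2.** If $A,B,C$ are pairwise disjoint, $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$, and $\mathrm{Pl}(A\cup C)>\mathrm{Pl}(B)$, then $\mathrm{Pl}(A)>\mathrm{Pl}(B\cup C)$.
- **A3.** If $\mathrm{Pl}(A)=\mathrm{Pl}(B)=\bot$, then $\mathrm{Pl}(A\cup B)=\bot$.

A *ranking* has totally ordered values and satisfies $\mathrm{Pl}(A\cup B)=\max(\mathrm{Pl}(A),\mathrm{Pl}(B))$. Every ranking is qualitative.

A *system* is a set of runs. At each time $m\in\mathbb N$, a run determines a local state for the agent, an environment state, and a truth assignment. All our systems are synchronous and have perfect recall, so the local state determines the time and the earlier local states.

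The *cell* of a point $(r,m)$ is the set of runs that have the same local state as $r$ at time $m$. We regard the time as part of the cell. Each cell at time $m$ is partitioned into cells at time $m+1$, its *children*. These correspond to the observations that the agent might make next. A system has *branching at most $b$* if no cell has more than $b$ children. This is a uniform version of the finite branching of [FH97, Section 4.1].

The agent has a qualitative *prior* $\mathrm{Pl}$ on the runs, and her plausibility measure at a point is its restriction to the cell. This is condition PRIOR of [FH97] with a prior that does not depend on the run, as in [FH99].

The language $\mathcal L^{KCT}$ is built from primitive propositions by Boolean connectives, knowledge $K$, the conditional $\to$, and the next-time operator $\bigcirc$. Adding the usual until operator $\mathcal U$ gives $\mathcal L^{KCU}$, in which "always" ($\Box$) is definable. We write $\Rightarrow$ for material implication and $\hat K$ for $\neg K\neg$.

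For a cell $C$ at time $m$, let $[\varphi]_C$ be the set of runs in $C$ that satisfy $\varphi$ at time $m$. At the points of $C$:

- $K\varphi$ holds if $[\varphi]_C=C$;
- $\varphi\to\psi$ holds if $\mathrm{Pl}([\varphi]_C)=\bot$ or $\mathrm{Pl}([\varphi\wedge\psi]_C)>\mathrm{Pl}([\varphi\wedge\neg\psi]_C)$.

Let $\mathcal C_b$ be the class of such systems with branching at most $b$. Let $\mathcal C_b^{\rm RANK}$ be the subclass in which the prior is a ranking. Throughout, $b\ge1$ is fixed and reductions run in polynomial time.

### 2.2 Dominance

The truth of conditionals depends on a single relation. Write $A\gg B$ if $\mathrm{Pl}(B)=\bot$ or $\mathrm{Pl}(A\setminus B)>\mathrm{Pl}(B)$. A *dominance relation* on an algebra of sets is any relation with the following properties.

- **D1.** $A\gg\emptyset$.
- **D2.** If $A\gg B$, $A\subseteq A'$, and $B'\subseteq B$, then $A'\gg B'$.
- **D3.** If $A\gg B$ and $A\gg B'$, then $A\gg B\cup B'$.
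- **D4.** If $A\cup B\gg B$, then $A\gg B$.

Such a relation is transitive: $A\gg B\gg C$ gives $A\cup B\cup C\gg B\cup C$, and hence $A\gg C$. The next lemma is essentially the correspondence, due to [FH01], between qualitative measures and the rules of [KLM90].

**Lemma 2.1.**

(a) *For a qualitative measure, $\gg$ is a dominance relation, and $\varphi\to\psi$ holds at $C$ iff $[\varphi\wedge\psi]_C\gg[\varphi\wedge\neg\psi]_C$.*

(b) *Every dominance relation on an algebra of subsets of $W$ is induced by a qualitative measure defined on all subsets of $W$.*

(c) *Every ranking on an algebra of subsets of $W$ extends to a ranking on all subsets.*

*Proof.* See Appendix A.1. ∎

We abbreviate $(\alpha\vee\beta)\to\neg\beta$ by $\alpha\rhd\beta$. This formula holds at $C$ iff $[\alpha]_C\gg[\beta]_C$.

A *preference ordering* $\prec$ on a finite set is a strict partial order. It induces the dominance relation in which $A\gg B$ iff for each $y\in B$ there is an $x\in A$ with $x\prec y$. Conditionals then have their usual preferential meaning. Let $\mathcal C_b^{\rm pref}\subseteq\mathcal C_b$ consist of the systems with finitely many runs whose prior arises in this way.

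On a finite set, the relation of a ranking is given by a function $\kappa$ into $\mathbb Q\cup\{\infty\}$. Putting $\kappa(A)=\min_{x\in A}\kappa(x)$ and $\kappa(\emptyset)=\infty$, we have $A\gg B$ iff $\kappa(B)=\infty$ or $\kappa(A)<\kappa(B)$. We call such a relation *ranked*.

If $f$ is a partial map from $X$ to $T$, the *image* of a dominance relation on $X$ relates $A,B\subseteq T$ iff $f^{-1}(A)\gg f^{-1}(B)$. Images are dominance relations, and the image of a ranking's relation on a finite set is ranked.

## 3 Lower Bounds

### 3.1 Example: Storing a Table in a Prior

Suppose that we want to store the words $00$ and $11$. Take a *key* $q_{i,\delta}$ for each position $i$ and letter $\delta$, and an element $z_w$ for each stored word $w$. Put $q_{i,w(i)}\prec z_w$ for each $i$, and let $Z=\{z_{00},z_{11}\}$.

To look up a word, collect the keys that disagree with it and ask whether they dominate $Z$. For $01$, these keys are $q_{1,1}$ and $q_{2,0}$, and they do dominate $Z$. For $00$, they are $q_{1,1}$ and $q_{2,1}$, and neither is preferred to $z_{00}$. In general, dominance fails exactly for the stored words. Thus $2N$ keys can address an arbitrary subset of $\{0,1\}^N$. A ranking cannot do this, since only a most plausible member of $Z$ would matter.

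The following lemma says that a successful lookup can be trusted in every qualitative measure.

**Lemma 3.1.** *Let $w,w_1,\dots,w_L$ be words of the same length, and let $Q_{i,\delta}$, $Z_l$, $M$, and $Y$ be sets. Put $Z=\bigcup_lZ_l$. Suppose that*

1. *$Q_{i,w_l(i)}\gg Z_l$ for all $i$ and $l$;*
2. *$Q_{i,\delta}\subseteq M$ whenever $\delta\ne w(i)$; and*
3. *$Y\subseteq Z$ or $Z\gg Y$.*

*If $M\gg Y$ fails, then $w=w_l$ for some $l$.*

*Proof.* If $w\ne w_l$, choose a position where they differ. Then (1), (2), and D2 give $M\gg Z_l$. If this happens for every $l$, then $M\gg Z$ by D3. Now (3) gives $M\gg Y$. ∎

Conditioning is what lets a short formula use this device. One conditional, evaluated at many cells, writes many words, and they are all written into the same prior.

### 3.2 The Language with "Next"

In $d$ steps the agent can reach $2^d$ cells. We use half of them to write a truth assignment to exponentially many variables. The other half each check one clause against it.

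**Theorem 3.2.** *Let $b\ge2$ and $\mathcal C_b^{\rm pref}\subseteq\mathcal C\subseteq\mathcal C_b$. Satisfiability of $\mathcal L^{KCT}$ in $\mathcal C$ is NEXPTIME-hard.*

*Proof.* See Appendix A.2. ∎

The models built in the proof are static: primitive propositions never change their truth values. The same formulas show how expensive it can be to represent a partial order by a family of rankings.

**Corollary 3.3.** *Let $b\ge2$. There are formulas $\theta_n\in\mathcal L^{KCT}$, of length polynomial in $n$ and satisfiable in $\mathcal C_b^{\rm pref}$, with the following property. Suppose that $\theta_n$ holds at a point of a system in $\mathcal C_b$, and that the prior's dominance relation is the intersection of the relations of a family of rankings. Then the family has at least $2^n$ members.*

*Proof.* See Appendix A.2. ∎

### 3.3 Adding "Always"

With an unbounded horizon, we can spell out a word of exponential length one letter per step. A table of such words can hold a Turing machine configuration of doubly exponential length.

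**Theorem 3.4.** *Let $\mathcal C_b^{\rm pref}\subseteq\mathcal C\subseteq\mathcal C_b$. Satisfiability in $\mathcal C$ of formulas $\theta\wedge K\Box\gamma$, where $\theta,\gamma\in\mathcal L^{KCT}$, is 2EXPSPACE-hard if $b=1$ and 3EXPTIME-hard if $b\ge2$.*

*Proof.* See Appendix A.2. ∎

The formulas in the proof contain at most three conditionals, all with propositional arguments. The preference orderings have no chain of three runs. Moreover, $\gamma$ is true at every point of the models that we build. So the same lower bounds apply to a question posed entirely in $\mathcal L^{KCT}$: is there a system in which $\gamma$ is valid and $\theta$ holds at some point?

## 4 Upper Bounds

To match these bounds, we summarize a cell by the dominance relation that the prior induces on types of runs. The difficulty is to recover one prior from summaries that are only known to agree locally. The next lemma does this one cell at a time.

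Let $f:X\rightharpoonup T$ and $g:Y\rightharpoonup T$ be partial maps between finite sets. Their *amalgam* consists of

- the pairs $(x,y)$ such that $f(x)$ and $g(y)$ are defined and equal;
- the pairs $(x,*)$ such that $f(x)$ is undefined; and
- the pairs $(*,y)$ such that $g(y)$ is undefined.

Its projections to $X$ and $Y$ are partial maps, undefined at $*$.

**Lemma 4.1.** *Suppose that dominance relations on $X$ and $Y$ have the same image on $T$. Then both are images, under the projections, of one dominance relation on the amalgam. If both are ranked, this relation can be taken to be ranked.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.2.** *Satisfiability in $\mathcal C_b$ is*

(a) *NEXPTIME-complete for $\mathcal L^{KCT}$ if $b\ge2$;*

(b) *2EXPSPACE-complete for $\mathcal L^{KCU}$ if $b=1$;*

(c) *3EXPTIME-complete for $\mathcal L^{KCU}$ if $b\ge2$.*

*Proof.* See Appendix A.3. ∎

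A ranked summary is exponentially shorter than a general one, and this makes the ranked problems easier. For comparison, let $\mathcal C_b^{\rm free}$ be defined like $\mathcal C_b$, except that each cell has its own qualitative measure and no prior is required.

**Theorem 4.3.**

(a) *Satisfiability of $\mathcal L^{KCT}$ in $\mathcal C_b^{\rm RANK}$ is in PSPACE.*

(b) *Satisfiability of $\mathcal L^{KCU}$ in $\mathcal C_b^{\rm RANK}$, and in $\mathcal C_b^{\rm free}$, is in 2EXPTIME. If $b=1$, it is in EXPSPACE.*

*Proof.* See Appendix A.3. ∎

**Corollary 4.4.** *For every $b\ge 1$, there is no polynomial-time reduction from satisfiability of $\mathcal L^{KCU}$ in $\mathcal C_b$ to its satisfiability in $\mathcal C_b^{\rm RANK}$ or in $\mathcal C_b^{\rm free}$.*

*Proof.* Combine Theorems 4.2 and 4.3 with the time and space hierarchy theorems. ∎

## 5 Conclusion

RANK has no effect on the complexity results of [FH97]. Under conditioning with boundedly many observations, it changes the complexity of the language with "until" by an exponential. The reason is that a partially ordered prior can hold a large table. The agent's conditional beliefs at any one point reveal little of this table, but her beliefs at different points must all agree with it.

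The results have three limits. First, the gap between PSPACE and NEXPTIME is a true separation only if these classes differ. Second, the upper bounds in Theorem 4.2 are for all qualitative priors; we do not claim them for subclasses such as infinite preference orderings. Third, the lower bounds use the bound on branching, which ensures that the table is written only once. We make no claim about systems with unbounded branching.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** (a) D1, D2, and D4 follow from the definition and A1. For D3, put $X=A\setminus(B\cup B')$ and $B''=B'\setminus B$. By D2 and D4, we have $X\cup B''\gg B$ and $X\cup B\gg B''$. If $B$ and $B''$ both have plausibility $\bot$, apply A3. Otherwise, A1 shows that both comparisons are strict inequalities, and A2 gives $\mathrm{Pl}(X)>\mathrm{Pl}(B\cup B')$. The claim about conditionals follows from A1 and A3.

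(b) First extend the relation to all subsets. Put $A\gg B$ if $A'\gg B'$ for some $A'\subseteq A$ and $B'\supseteq B$ in the algebra. By D2, this agrees with the given relation. It clearly satisfies D1–D3. For D4, replace a witness $A'\subseteq A\cup B$ by $A'\setminus B'$.

Now put $A\le B$ iff $B\gg A\setminus B$. This relation contains inclusion. It is transitive: if $A\le B\le C$, then
$$B\cup C\gg(A\setminus B)\cup(B\setminus C),$$
and D2 and D4 give $C\gg A\setminus C$. Let $\mathrm{Pl}(A)$ be the equivalence class of $A$.

We have $\mathrm{Pl}(B)=\bot$ iff $\emptyset\gg B$, so A3 follows from D3. For disjoint $A$ and $B$, we have $\mathrm{Pl}(B)\le\mathrm{Pl}(A)$ iff $A\gg B$. If also $B\gg A$, then $\emptyset\gg A\cup B$. Hence $\mathrm{Pl}$ induces $\gg$.

Finally, the hypotheses of A2 give $A\cup B\cup C\gg B\cup C$, and hence $A\gg B\cup C$. If $\mathrm{Pl}(B\cup C)=\bot$, then $\mathrm{Pl}(A)>\bot$, by A3 and the hypothesis $\mathrm{Pl}(A\cup B)>\mathrm{Pl}(C)$. So A2 holds.

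(c) Put $A\le B$ iff, for each $B'\supseteq B$ in the algebra, there is an $A'\supseteq A$ in the algebra with $\mathrm{Pl}(A')\le\mathrm{Pl}(B')$. This is a total preorder that contains inclusion and extends the given order. If $A\le B$, the sets $A'\cup B'$ show that $A\cup B\le B$. Its equivalence classes give the required ranking. ∎

### A.2 Proofs for Section 3

We use variables with finite ranges, coded in binary by primitive propositions. When we build a system, the environment state records the name of the run and the time, so differently named runs are distinct.

**Proof of Theorem 3.2.** We reduce from succinct satisfiability, which is NEXPTIME-complete [PY86]. We use it in the following form. Given a circuit $\chi(c,x,s)$, where $c,x\in\{0,1\}^n$ and $s\in\{0,1\}$, decide whether there is an $f:\{0,1\}^n\to\{0,1\}$ such that
$$\text{for every }c\text{ there is an }x\text{ with }\chi(c,x,f(x))=1.$$
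Here $\chi(c,x,s)$ says that giving variable $x$ the value $s$ satisfies clause $c$.

*The formula.* Let $d=n+1$. We use variables $o_1,\dots,o_d\in\{0,\dots,b-1\}$, bits $w(1),\dots,w(d)$, and a proposition $z$. We also use a proposition $q_k$ for each key $k=(i,\delta)\in\{1,\dots,d\}\times\{0,1\}$.

Let *reader* say that $o_1\cdots o_d$ is a binary string starting with $0$. Let *writer* say that it is a binary string starting with $1$. Using one further proposition for each gate, let $\hat\chi$ say that the gates are evaluated correctly on input $(o_2\cdots o_d,w)$ and that the output is $1$. Put
$$\mathit{miss}=\bigvee_{i,\delta}\bigl(q_{i,\delta}\wedge w(i)\ne\delta\bigr).$$

Write $G_m\varphi$ for $K\bigcirc^m\varphi$. Let $\theta$ be the conjunction of the following, for all $m<d$.

- **N1.** $G_m(p\Leftrightarrow\bigcirc p)$, for each primitive proposition $p$ in use.
- **N2.** $G_m\hat K\bigcirc K(o_{m+1}=j)$, for each $j<b$.
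- **N3.** $G_d\bigl(K(w(i)=0)\vee K(w(i)=1)\bigr)$, for each $i$.
- **N4.** $G_m\bigl((q_k\wedge o_{m+1}\cdots o_d=01\cdots1)\rhd(q_k\wedge o_{m+1}\cdots o_d=10\cdots0)\bigr)$, for each $k$.
- **N5.** $G_d\bigl(\mathit{writer}\Rightarrow w(1)\cdots w(n)=o_2\cdots o_d\bigr)$, and $G_d\bigl((\mathit{writer}\wedge w(i)=\delta)\Rightarrow(q_{i,\delta}\rhd z)\bigr)$ for each $(i,\delta)$.
- **N6.** $(z\wedge\mathit{writer})\rhd(z\wedge\mathit{reader})$.
- **N7.** $G_d\bigl(\mathit{reader}\Rightarrow(\hat\chi\wedge\neg(\mathit{miss}\rhd z))\bigr)$.

*From a model to an assignment.* Suppose that $\theta$ holds at a cell $C$ of a system in $\mathcal C_b$. By N1, the variables are constant for $d$ steps on each run in $C$. By N2, a cell $m<d$ steps below $C$ has, for each $j<b$, a child on which $o_{m+1}=j$. There is no room for other children. So the cells $m\le d$ steps below $C$ are exactly the sets
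$$C_\sigma=\{r\in C:o_1\cdots o_m=\sigma\text{ on }r\}.$$

For $\ell\in\{0,1\}^d$, let $w_\ell$ be the value of $w$ on $C_\ell$; it is well defined by N3. Let $Q_{k,\ell}=[q_k]_{C_\ell}$ and $Z_\ell=[z]_{C_\ell}$. By N5, there is a function $f$ with $w_{1x}=(x,f(x))$ for all $x$.

If $\ell'$ is the lexicographic successor of $\ell$, then N4 at their longest common prefix gives $Q_{k,\ell}\gg Q_{k,\ell'}$. By transitivity and N5, for all $c$, $x$, and $i$,
$$Q_{(i,w_{1x}(i)),\,0c}\gg Z_{1x}.\tag{1}$$
By N6, $\bigcup_xZ_{1x}\gg Z_{0c}$. By N7, the set $M_c=[\mathit{miss}]_{C_{0c}}$ does not dominate $Z_{0c}$. Lemma 3.1 now gives $w_{0c}=(x,f(x))$ for some $x$. By N7, $\chi(c,x,f(x))=1$.

*From an assignment to a model.* Given $f$, choose for each $c$ an $x(c)$ with $\chi(c,x(c),f(x(c)))=1$. Put $w_{1x}=(x,f(x))$ and $w_{0c}=w_{1x(c)}$.

For each $\ell\in\{0,\dots,b-1\}^d$, take a run with $o_1\cdots o_d=\ell$ on which $z$ and all the $q_k$ are false. For binary $\ell$, take further runs $z_\ell$ and $q_{k,\ell}$ with the same $o$-values. On each of these, only the corresponding one of $z$ and the $q_k$ is true. All variables are constant in time. On runs for binary $\ell$ we put $w=w_\ell$, on the others $w=0^d$, and the gates are evaluated correctly. The local state at time $m$ consists of $m$ and $o_1\cdots o_{\min(m,d)}$.

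Let $\prec$ be the transitive closure of
$$q_{k,\ell}\prec q_{k,\ell'},\qquad q_{(i,w_{1x}(i)),1x}\prec z_{1x},\qquad z_{1x(c)}\prec z_{0c},$$
where $\ell'$ is the successor of $\ell$. This relation is acyclic, and N1–N6 hold by construction. Every key run preferred to $z_{0c}$ has a key of the form $(i,w_{0c}(i))$. So no run of $M_c$ is preferred to $z_{0c}$, and N7 holds. The system is in $\mathcal C_b^{\rm pref}$. ∎

**Proof of Corollary 3.3.** Let $\theta_n$ be the formula above for the circuit that tests whether $c=x$. It is satisfiable in $\mathcal C_b^{\rm pref}$. In any model, $w_{0c}$ starts with $c$. So by (1), $M_c\gg Z_{1x}$ whenever $c\ne x$.

Fix a ranking in the family, and choose $x$ so that $Z_{1x}$ is as plausible as possible in it. Then $Z_{1x}$ has the same plausibility as $Z=\bigcup_{x'}Z_{1x'}$. In this ranking, therefore, $M_c\gg Z\gg Z_{0c}$ for every $c\ne x$. Thus each ranking makes $M_c\gg Z_{0c}$ fail for at most one $c$. By N7, it must fail in some ranking for each of the $2^n$ values of $c$. ∎

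**Proof of Theorem 3.4.** By [CKS81], 3EXPTIME is the class of languages accepted by alternating machines in doubly exponential space. For $b\ge2$, we simulate such a machine and put $J=\{0,1\}$. For $b=1$, we simulate a deterministic machine with the same space bound and put $J=\{0\}$. We may assume that every computation path halts.

Build the input into the finite control. In polynomial time we then obtain a number $n$ in unary, an alphabet $\Sigma$, and rules $F_j:\Sigma^3\to\Sigma$ for $j\in J$, with the following properties. Put $N=2^n$ and $L=2^N$.

- Configurations are words in $\Sigma^L$. The initial one is $s_0\sqcup^{L-1}$, where $\sqcup$ is the blank.
- Each configuration has one head symbol, which is existential, universal, accepting, or rejecting. In the deterministic case there are no universal symbols.
- The $j$-successor of a nonhalting configuration is obtained by applying $F_j$ to each symbol and its two neighbors, with blanks beyond the ends.

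*The formula.* The *public* variables are $\mathit{pos}\in\{0,\dots,N-1\}$, symbols $s^-,s,s^+\in\Sigma$, and bits $a$, $\mathit{carry}$, $\mathit{init}$, and $g_j$ for $j\in J$. The other variables are $o\in\{0,\dots,b-1\}$, $\mathit{idx}\in\{0,\dots,N-1\}$, $\mathit{let}\in\{0,1\}\times\Sigma$, and bits $\mathit{main}$, $\mathit{key}$, $h$, $e$, $z$, $u_j$, and $y_j$.

We use three abbreviations:

- $\mathit{here}$ is $\mathit{idx}=\mathit{pos}$;
- $\mathit{eob}$ ("end of block") is $\mathit{pos}=N-1$;
- $\mathit{eos}$ ("end of stage") is $\mathit{eob}\wedge\mathit{carry}\wedge a$.

The notation $v:=t$ means that, if $\bigcirc\mathit{main}$ holds, then the next value of $v$ is the present value of $t$. "Keep $v$" means $v:=v$. Each use below is expressed by a formula of polynomial size.

Let $\gamma$ say that $\mathit{main}$ implies all of the following, for each $j\in J$.

- **S1.** $Kp\vee K\neg p$, for each bit $p$ of a public variable.
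- **S2.** $\hat K\bigcirc K(o=k)$, for each $k<b$.
- **S3.** $\neg\mathit{eos}\Rightarrow\bigcirc(o=0\Rightarrow\mathit{main})$, and $(\mathit{eos}\wedge g_j)\Rightarrow\bigcirc(o=j\Rightarrow\mathit{main})$.
- **S4.** $\mathit{pos}:=\mathit{pos}+1\bmod N$, and $\mathit{carry}:=\mathit{eob}\vee(\mathit{carry}\wedge a)$.
- **S5.** $\hat K(\mathit{key}\wedge\mathit{here})$. Keep $\mathit{key}$, $\mathit{idx}$, and $\mathit{let}$. If $\mathit{key}\wedge\mathit{here}$, then $h=a$ and $h:=a\oplus\mathit{carry}$. If $\mathit{key}\wedge\neg\mathit{here}$, keep $h$.
- **S6.** If $\neg\mathit{eob}$, keep $s^-,s,s^+$. If $\mathit{eob}\wedge\neg\mathit{eos}$, then $s^-:=s$ and $s:=s^+$. If $\mathit{eos}$, then $s^+=\sqcup$ and $s^-:=\sqcup$.
- **S7.** If $\neg\mathit{eos}$, keep $\mathit{init}$ and $g_j$. If $\mathit{init}$, then $s^+=\sqcup$. The symbol $s$ is not rejecting. If it is existential, then $\bigvee_{k\in J}g_k$; if it is universal, then $\bigwedge_{k\in J}g_k$.
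- **S8.** If $\neg\mathit{eob}$, keep $z$ and $u_j$. If $\mathit{key}\wedge\mathit{here}$, then $u_j\Leftrightarrow\mathit{let}\ne(a,F_j(s^-,s,s^+))$.
- **S9.** If $y_j\wedge\neg\mathit{eos}$, then $\bigcirc(o=0\wedge y_j)$. If $y_j\wedge\mathit{eos}$, then $\bigcirc(o=j\wedge e)$. If $e\wedge\neg(\mathit{eob}\wedge z)$, then $\neg\mathit{eos}\wedge\bigcirc(o=0\wedge e)$.
- **S10.** $(\mathit{key}\wedge\mathit{here}\wedge\mathit{let}=(a,s))\rhd z$.
- **S11.** $g_j\Rightarrow\neg\bigl((\mathit{key}\wedge u_j)\rhd y_j\bigr)$.

Here S1–S7 lay out the configurations, S10 writes each one into the prior, and S11 looks up its successors. Finally, let
$$\theta=K(\mathit{main}\wedge\mathit{init}\wedge\mathit{pos}=0\wedge\mathit{carry}\wedge\neg h\wedge s^-=\sqcup\wedge s=s_0).$$

*From a model to a computation.* Suppose that $\theta\wedge K\Box\gamma$ holds at a cell $C$ of a system in $\mathcal C_b$. By perfect recall, $\gamma$ holds throughout every cell below $C$. By S2 and the bound on branching, a cell on which $\mathit{main}$ holds has exactly one child for each value $k$ of $o$. Call this its $k$-child.

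Define the *selected* cells inductively. The cell $C$ is selected. If $D$ is selected, then so is its $0$-child when $\neg\mathit{eos}$ holds at $D$, and so is its $j$-child when $\mathit{eos}\wedge g_j$ holds. By S1 and S3, $\mathit{main}$ is true and the public variables are constant on each selected cell. A run in a selected cell has passed through all its selected ancestors, so the assignments $v:=t$ apply at each step on the way.

By S4, the selected cells fall into *blocks* of $N$ consecutive cells, at positions $0,\dots,N-1$. The *address* of a block is the number $x<L$ whose bit $x_i$ is the value of $a$ at position $i$, with the least significant bit first. The bit $\mathit{carry}$ holds at position $i$ iff all lower bits are $1$. So $a\oplus\mathit{carry}$ at position $i$ is bit $i$ of $x+1\bmod L$, and $\mathit{eos}$ holds exactly at the end of a block with address $L-1$.

Consider the cell at position $i$ of a block. By S5, it contains a key run with $\mathit{idx}=i$, and $h=a$ on this run. In the first block, $h$ still has its initial value $0$. In any later block, $h$ was last set at position $i$ of the preceding block, to $a\oplus\mathit{carry}$. Hence the addresses start at $0$ and increase by one modulo $L$.

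The blocks therefore fall into *stages* of $L$ blocks. By S6, each stage spells a word in $\Sigma^L$, with one symbol $s$ per block, and $s^-,s^+$ are the neighboring symbols. By $\theta$ and S7, the first stage spells the initial configuration. The bit $g_j$ is constant on a stage $\sigma$. If it is true, then $\sigma$ is followed by a stage $\sigma j$ that begins at the $j$-child of its last cell.

We claim that $\sigma j$ spells the result of applying $F_j$ to the word of $\sigma$. Fix an address $x$, and let $D$ be the last cell of block $x$ of $\sigma$. Let $s'$ be the value of $F_j(s^-,s,s^+)$ on that block, and let $t_l$ be the symbol in block $l$ of $\sigma j$. Define
$$w(i)=(x_i,s'),\qquad w_l(i)=(l_i,t_l),$$
$$Q_{i,\delta}=[\mathit{key}\wedge\mathit{idx}=i\wedge\mathit{let}=\delta]_D,\qquad M=[\mathit{key}\wedge u_j]_D,\qquad Y=[y_j]_D.$$
Let $Z_l$ be the set of runs that satisfy $z$ in the last cell of block $l$ of $\sigma j$. We check the hypotheses of Lemma 3.1.

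1. Apply S10 at position $i$ of block $l$ of $\sigma j$. The runs on its left side passed through $D$ with the same values of $\mathit{key}$, $\mathit{idx}$, and $\mathit{let}$, so they lie in $Q_{i,w_l(i)}$. Its right side contains $Z_l$, since $z$ is kept within a block. Hence $Q_{i,w_l(i)}\gg Z_l$.
2. Suppose that $\delta\ne w(i)$. By S8, a run in $Q_{i,\delta}$ satisfied $u_j$ at position $i$ of block $x$ of $\sigma$, and still does at $D$. Hence $Q_{i,\delta}\subseteq M$.
3. By S9, a run in $Y$ follows $\sigma$ to its end and enters $\sigma j$ with $e$ true. It then follows $\sigma j$ until it satisfies $z$ at the end of a block, and this must happen by the end of the stage. Hence $Y\subseteq\bigcup_lZ_l$.

By S11, $M\gg Y$ fails. So $w=w_l$ for some $l$. This means that $l=x$ and $t_x=s'$, which proves the claim.

By S7, the stages now supply a successor of each existential configuration reached and both successors of each universal one. They never reach a rejecting configuration. Since all paths halt, the machine accepts.

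*From a computation to a model.* Take a finite accepting computation tree. Replace each configuration by a stage of $LN$ nodes, linked as above, and call these nodes selected. Give the public variables their intended values. In particular, $g_j$ is true on a stage iff the tree contains its $j$-successor, and $\mathit{init}$ is true only on the first stage.

Give every selected node $b$ children in all, distinguished by the value of $o$. Each unselected child starts an infinite path with no further branching. Let $\mathit{main}$ be true exactly at selected nodes. The resulting tree has finitely many infinite branches. Each run will follow one of them, with the current node as the agent's local state. There are two kinds of runs.

- For each branch and each pair $(i,\delta)$, there is a *key run* with $\mathit{key}$ true, $\mathit{idx}=i$, and $\mathit{let}=\delta$. On it, $h$ starts at $0$ and is updated as in S5. Throughout block $x$, the bit $u_j$ says whether $\delta\ne(x_i,F_j(s^-,s,s^+))$. The bits $y_j$, $e$, and $z$ are false.
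- For each stage $\sigma j$ other than the first, and each address $x$, there is a *probe* $p_{\sigma,j,x}$ on some branch through the end of $\sigma j$. On it, $y_j$ holds exactly during $\sigma$. The bit $e$ holds exactly from the start of $\sigma j$ to the end of its block $x$, and $z$ holds exactly during that block. The bits $\mathit{key}$, $h$, $u_k$, and $y_k$ for $k\ne j$ are false, and $\mathit{idx}$ and $\mathit{let}$ are constant.

A key run with label $(i,\delta)$ is preferred to $p_{\sigma,j,x}$ iff $\delta=(x_i,t)$, where $t$ is the symbol at address $x$ in $\sigma j$. There are no other preferences.

The formulas $\theta$ and S1–S9 hold by construction. For S10, no run satisfies $z$ during the first stage. At position $i$ of block $x$ of $\sigma j$, the only run that does is $p_{\sigma,j,x}$. That cell also contains a key run with label $(i,(x_i,t))$, which is preferred to it.

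For S11, consider a cell in block $x$ of $\sigma$ at which $g_j$ holds. It contains $p_{\sigma,j,x}$, which satisfies $y_j$. Since $t=F_j(s^-,s,s^+)$ on this block, every run in the cell that is preferred to this probe has $u_j$ false. So S11 holds. Thus $\gamma$ is valid in this system, which is in $\mathcal C_b^{\rm pref}$. ∎

### A.3 Proofs for Section 4

We first describe finite dominance relations by sequences. This is a form of the standard construction of ranked countermodels for preferential entailment [Ada75, LM92].

Given a set $S$ of finite sequences over a finite set $X$, write $A\gg_SB$ if, in every sequence of $S$, each entry in $B$ is preceded by an entry in $A$. This is a dominance relation. (For D4, consider the first entry in $B$.)

Given a dominance relation $\gg$ on $X$, call a sequence $u$ *admissible* if $A\gg B$ always implies $A\gg_{\{u\}}B$. Repetitions are allowed. Admissibility depends only on the order of first occurrences.

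**Lemma A.1.** *Suppose that $A$ and $B$ are disjoint and $A\gg B$ fails. Then every admissible sequence that avoids $A$ has an admissible extension that avoids $A$ and meets $B$.*

*Proof.* Append new elements outside $A$ for as long as this can be done admissibly. Let $V\supseteq A$ be the set of elements still unused. No $x\in V\setminus A$ can be appended, so there are $A'\subseteq V$ and $B'\ni x$ with $A'\gg B'$. Hence $V\gg\{x\}$. By D1 and D3, $V\gg V\setminus A$, and by D4, $A\gg V\setminus A$. It follows that $B\not\subseteq V\setminus A$, so the sequence meets $B$. ∎

Applying the lemma to $A\setminus B$ and $B$, we see that every failure of $A\gg B$ is witnessed by one admissible sequence without repetitions.

**Proof of Lemma 4.1.** Let $S$ consist of the sequences over the amalgam whose two projections are admissible, after deleting the entries $*$. Each image of $\gg_S$ contains the corresponding given relation. For the reverse inclusion, by Lemma A.1 and symmetry, it suffices to lift every admissible sequence over $X$ to a member of $S$, allowing repetitions of earlier entries to be inserted.

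We lift one entry at a time. Suppose that a member of $S$ has projections $u$ and $v$, and that $ux$ is admissible. The sequences $f(u)$ and $g(v)$ are equal once undefined values are deleted. If $f(x)$ is undefined, append $(x,*)$. If $f(x)$ occurs in $f(u)$, append $(x,y)$ for an entry $y$ of $v$ with $g(y)=f(x)$.

Otherwise, let $t=f(x)$, and let $V$ be the set of elements of $T\setminus\{t\}$ that do not occur in $f(u)$. Since $ux$ is admissible, $f^{-1}(V)\gg f^{-1}(t)$ fails. The images agree, so $g^{-1}(V)\gg g^{-1}(t)$ fails too.

By Lemma A.1, there is an admissible sequence $vy_1\cdots y_ky$ that avoids $g^{-1}(V)$ and in which $y$ is the first entry in $g^{-1}(t)$. Each $g(y_i)$ is undefined or occurs in $f(u)$. So we can pair $y_i$ with $*$ or with an entry of $u$. Append these pairs, and then $(x,y)$. Both projections remain admissible, which completes the lifting.

Now suppose that the relations are given by $\kappa_X$ and $\kappa_Y$. The functions $t\mapsto\kappa_X(f^{-1}(t))$ and $t\mapsto\kappa_Y(g^{-1}(t))$ order $T$ in the same way and are infinite at the same points. After an increasing change of scale, they are equal. Put
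$$\kappa(x,y)=\max(\kappa_X(x),\kappa_Y(y)),$$
ignoring a coordinate $*$. The least rank of a pair with first coordinate $x$ is $\kappa_X(x)$, since $\kappa_Y(g^{-1}(f(x)))\le\kappa_X(x)$ when $f(x)$ is defined. The same holds for the second coordinate. ∎

Fix a formula $\theta$ of length $n$. A *type* is a set of subformulas of $\theta$ that respects the Boolean connectives. A pair $(t,t')$ of types is *compatible* if, for the subformulas of $\theta$,

- $\bigcirc\varphi\in t$ iff $\varphi\in t'$; and
- $\varphi\,\mathcal U\,\psi\in t$ iff either $\psi\in t$, or $\varphi\in t$ and $\varphi\,\mathcal U\,\psi\in t'$.

A *state* is a nonempty set $T$ of types with a dominance relation, such that each $t\in T$ satisfies the following.

- $K\varphi\in t$ iff every type in $T$ contains $\varphi$.
- $(\varphi\to\psi)\in t$ iff the types in $T$ that contain both $\varphi$ and $\psi$ dominate those that contain $\varphi$ but not $\psi$.

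A *step* leads from a state $T$ to states $T_1,\dots,T_k$, where $1\le k\le b$. It consists of a set $Y$ of triples $(t,j,t')$, with $t\in T$, $t'\in T_j$, and $(t,t')$ compatible, together with a dominance relation on $Y$. We require two things.

- The map $(t,j,t')\mapsto t$ is onto $T$, and the image relation is that of $T$.
- For each fixed $j$, the partial map $(t,j,t')\mapsto t'$ is onto $T_j$, and the image relation is that of $T_j$.

A *thread* follows a type through successive steps, using one triple at each step. A set of states is *self-supporting* if two conditions hold. First, each of its states has a step whose targets are all in the set. Second, whenever a type in one of its states contains $\varphi\,\mathcal U\,\psi$, some thread from there, using only such steps, reaches a type containing $\psi$.

**Lemma A.2.** *The formula $\theta$ is satisfiable in $\mathcal C_b$ iff it belongs to a type in a state of some self-supporting set. The same holds for $\mathcal C_b^{\rm RANK}$ if all states and steps are required to be ranked.*

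*Proof.* Given a system, associate with each cell the types realized in it and the image of the prior on them. Map each run in the cell to its present type, the number of the child that it enters, and its next type. The image of the prior on these triples gives a step. The runs themselves supply the required threads. If the prior is a ranking, all these relations are ranked.

For the converse, we build a tree, then its runs, and then a prior.

*The tree.* Label the root by a state with a type containing $\theta$. At each node we choose a step, and the node gets one child for each target.

To guide the choice, create a token for each node, each type of its state, and each formula $\varphi\,\mathcal U\,\psi$ in that type. Number the tokens level by level. A token is discharged when its current type contains $\psi$. At each node, choose the step that begins a shortest thread discharging the oldest undischarged token there. If there is no such token, choose any step within the set. The oldest token follows its thread, and the others move along any available triples. By compatibility, an undischarged token keeps its formula.

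Once all older tokens have been discharged, a token gets closer to discharge at each step. By induction, every token is discharged.

*The runs.* A *path* is a thread from the root through the chosen steps. By the surjectivity requirements, every finite path can be extended, and every type at a node is the end of some path.

Let the runs be the infinite paths on which every occurrence of $\varphi\,\mathcal U\,\psi$ is followed, then or later, by $\psi$. Every finite path extends to a run: treat the until-formulas in rotation, following the corresponding token whenever the formula is in the current type. The agent's local state is the current node, and the current type gives the truth assignment.

*The prior.* Let $X_m$ be the finite set of paths to nodes at depth $m$. We define dominance relations on these sets with two properties.

(i) The image of the relation on $X_{m+1}$ under truncation is the relation on $X_m$.

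(ii) For each node $v$ at depth $m$, the partial map taking a path that ends at $v$ to its last type has as its image the relation of $v$'s state.

On $X_0$, use the relation of the root. To pass from $X_m$ to $X_{m+1}$, treat the nodes $v$ at depth $m$ one at a time. Apply Lemma 4.1 to the partial map in (ii) and the map $(t,j,t')\mapsto t$ of the step at $v$. The amalgam is obtained by replacing each path ending at $v$ by its one-step extensions. Property (ii) passes to the children of $v$ through the second projection. It is preserved at the other end nodes through the first projection, which also gives (i).

Since every finite path extends to a run, the sets of runs determined by their first $m$ steps form an algebra isomorphic to $2^{X_m}$. By (i), our relations combine into a dominance relation on the union of these algebras. Lemma 2.1(b) gives a prior.

In the ranked case, the relation on each $X_m$ determines the order of the ranks of its subsets, and which of them are infinite. These orders therefore agree for different $m$ and define a ranking on the union. We extend it by Lemma 2.1(c).

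By induction on subformulas, a subformula is true at a point iff it belongs to the current type. The case of $K$ holds because all the types at a node occur on runs through it. The case of $\to$ follows from (ii). The temporal cases follow from compatibility and the choice of runs. Hence $\theta$ is satisfied. ∎

**Proof of Theorem 4.2.** The lower bounds are Theorems 3.2 and 3.4. We prove the upper bounds in reverse order.

(c) There are at most $2^n$ types and $b4^n$ triples. A dominance relation can be written as a table of pairs of subsets. So a state or step can be written with $2^{2^{O(n)}}$ bits and checked in doubly exponential time. List all of them. As in Pratt's elimination procedure [Pra79], repeatedly delete states that violate the definition of a self-supporting set. Each test is a reachability question. This finds the largest self-supporting set in triply exponential time, and Lemma A.2 applies.

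(b) If $b=1$, the steps are the edges of a directed graph on states. We claim that $\theta$ is satisfiable iff some state with a type containing $\theta$ has a walk to a state $T$ such that

- $T$ lies on a nonempty closed walk; and
- for each $t\in T$ and each $\varphi\,\mathcal U\,\psi\in t$, some closed walk at $T$ carries a thread from $t$ that meets $\psi$.

Given a system, take for $T$ a state that recurs infinitely often. Conversely, the states on these walks form a self-supporting set. Indeed, a pending until-formula can be carried to $T$ and, if it is still pending, discharged from there.

The walks can be guessed one step at a time, storing only $T$, the current step, and the types being followed. By Savitch's theorem, doubly exponential space suffices.

(a) Let $d$ be the nesting depth of $\bigcirc$ in $\theta$. A *record* is a tuple $(\sigma,t_0,\dots,t_d)$, where $\sigma\in\{1,\dots,b\}^d$ and consecutive types are compatible. It *passes through* each prefix of $\sigma$.

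A *finite model* is a set $X$ of records with a dominance relation, satisfying two conditions. First, some record has $\theta\in t_0$. Second, for each string $u$ of length $m\le d$ through which a record passes, the $m$th types of the records through $u$, with the image relation, form a state.

If $\theta$ holds at a cell, map each run in the cell to its next $d$ child numbers and its $d+1$ types. The image of the prior gives a finite model.

Conversely, take the records of a finite model as runs, frozen after time $d$. Let the local state at time $m$ consist of $m$ and the first $\min(m,d)$ letters of $\sigma$, and obtain the prior from Lemma 2.1. By induction, a subformula of $\bigcirc$-depth at most $d-m$ is true at time $m$ iff it belongs to $t_m$. So $\theta$ is satisfiable iff it has a finite model.

There are $2^{O(n^2)}$ records. For each string $u$ and each conditional that is false there, choose one admissible sequence without repetitions that witnesses the failure. Let $S$ be the set of these sequences. Replacing $\gg$ by $\gg_S$ preserves both the true and the false conditionals. We can guess $X$ and $S$, and check them, in exponential time. ∎

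**Proof of Theorem 4.3.** (a) By the preceding argument, we must decide whether there is a finite model whose relation is given by ranks.

Let $E$ be a set of ranked records and $u$ a string of length $m$. Consider the formulas $\neg\varphi$ for each subformula $K\varphi$, and $\varphi\wedge\psi$ and $\varphi\wedge\neg\psi$ for each subformula $\varphi\to\psi$. For each of these, the *summary* of $E$ at $u$ gives the least rank of a record through $u$ whose $m$th type satisfies the formula, or says that there is no such record. The summary determines which $K$-formulas and conditionals must belong to the $m$th types at $u$. It is attained by a subset of at most $2n$ records.

We use an alternating algorithm that starts at the empty string. At a string $v$, it guesses a set $E_v$ of at most $2n+1$ records through $v$. It also guesses which of their ranks are infinite, and how their ranks compare with each other and with those guessed at earlier prefixes. At the empty string, some record must have $\theta\in t_0$.

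Let $E^v$ be the union of the sets $E_u$ over all prefixes $u$ of $v$, including $v$. For each such $u$, the algorithm checks that

- $E^v$ and $E_u$ have the same summary at $u$; and
- every record of $E^v$ through $u$ has, at time $|u|$, the $K$-formulas and conditionals that this summary requires.

It then branches universally to the one-letter extensions of $v$ through which some record of $E^v$ passes. Each branch takes polynomial time.

If there is a ranked finite model, the algorithm accepts by choosing sets $E_v$ that attain its summaries. Conversely, take an accepting computation tree. Since $\mathbb Q$ is dense and has no endpoints, we can assign rational values to the finite ranks from the root down, respecting the guessed comparisons. Let $X$ be the union of all the $E_v$. A record that occurs more than once gets the least of its ranks.

Suppose that a record of $E_v$ passes through $u$. Then one of $u$ and $v$ is a prefix of the other, and the algorithm visits the longer one. The checks made there show that the record does not change the summary of $E_u$ at $u$, and that it has the required formulas. So $X$ is a finite model. Alternating polynomial time is PSPACE [CKS81].

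(b) A ranked state or step is described by listing its elements in order of rank. This takes $2^{O(n)}$ bits, and images can be compared by computing minima. The algorithms for Theorem 4.2(b) and (c) therefore use exponential space and doubly exponential time, respectively.

For $\mathcal C_b^{\rm free}$, omit the relation on triples from the definition of a step, and keep the surjectivity requirements. Lemma A.2 holds with the same tree and runs. Instead of constructing a prior, give each cell the relation of its state on the sets of runs determined by their present type, and apply Lemma 2.1(b). By Lemma A.1, the relation of a state can be taken to be $\gg_S$, where $S$ contains at most $n$ sequences without repetitions. So states and steps again have descriptions of length $2^{O(n)}$, and the same bounds follow. ∎

## References

[Ada75] E. Adams. *The Logic of Conditionals.* Reidel, 1975.

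[AGT23] M. Alviano, L. Giordano, and D. Theseider Dupré. Preferential temporal description logics with typicality and weighted knowledge bases. *CEUR Workshop Proceedings* 3428, 2023.

[CKS81] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[FH94] N. Friedman and J. Y. Halpern. On the complexity of conditional logics. In *Proc. KR '94*, 1994.

[FH97] N. Friedman and J. Y. Halpern. Modeling belief in dynamic systems. Part I: Foundations. *Artificial Intelligence* 95, 1997. arXiv:cs/0307070.

[FH99] N. Friedman and J. Y. Halpern. Modeling belief in dynamic systems. Part II: Revision and update. *Journal of Artificial Intelligence Research* 10, 1999.

[FH01] N. Friedman and J. Y. Halpern. Plausibility measures and default reasoning. *Journal of the ACM* 48, 2001.

[HMV04] J. Y. Halpern, R. van der Meyden, and M. Y. Vardi. Complete axiomatizations for reasoning about knowledge and time. *SIAM Journal on Computing* 33, 2004.

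[HV89] J. Y. Halpern and M. Y. Vardi. The complexity of reasoning about knowledge and time, I: Lower bounds. *Journal of Computer and System Sciences* 38, 1989.

[KLM90] S. Kraus, D. Lehmann, and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[LM92] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.

[LR86] R. E. Ladner and J. H. Reif. The logic of distributed protocols. In *Proc. TARK*, 1986.

[Pra79] V. R. Pratt. Models of program logics. In *Proc. 20th FOCS*, 1979.

[PY86] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71, 1986.
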